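# The Price of an Unknown Horizon in Online Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows the number of rounds can usually guarantee less regret than one that does not. For problems whose regret grows like $\sqrt T$, the doubling trick bounds the ratio of the two guarantees by about $3.33$. The largest ratio known to be necessary is about $1.64$, for two experts.

In this paper, we show that the worst-case ratio of the leading constants is exactly $2$ over a broad class of finite games against adaptive adversaries. The class includes experts, multi-armed and linear bandits, strongly observable feedback graphs, and their contextual versions. We first prove that the value of every such game has a continuous-time limit. We then use this limit to build an anytime strategy with at most twice the optimal fixed-time constant. Finally, we give three-armed contextual bandit problems for which the ratio tends to $2$.

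## 1 Introduction

Most online learning problems are repeated games. In each round a player picks an action, an adversary picks an outcome, and the player suffers a loss and receives some feedback. The *regret* compares the player's total loss to that of a fixed action or policy. In the *fixed-time* setting the player knows the number $T$ of rounds. In the *anytime* setting a single strategy must do well for every $T$.

How much can it cost not to know $T$? The general answer is to restart a fixed-time strategy on epochs of doubling length. This multiplies a regret of $c\sqrt T$ by $3.41$ (Cesa-Bianchi and Lugosi, 2006, §2.3). Tuning the growth rate $b$ of the epochs gives $3.33$ (Besson and Kaufmann, 2018), and shifting them at random gives $\min_{b>1} 2\sqrt{b-1}/\ln b\approx 2.49$. Decreasing learning rates often lose only a factor $\sqrt2$. However, that factor compares two upper bounds for one algorithm, and it need not bound the ratio of the optimal regrets.

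Little is known in the other direction. For two experts, the results of Cover (1967) and Harvey, Liaw, Perkins and Randhawa (2020) give a ratio of about $1.638$. To our knowledge, no larger ratio has been established for any problem of the kind studied here.

### 1.1 Our Contributions

We determine the worst-case ratio for *regular* games (Definition 2.1). Their main property is that any two actions can be compared using only their own feedback. Let $c_{\rm fix}$ and $c_{\rm any}$ be the optimal leading constants in the two settings. Our results are the following.

- **A scaling limit.** In every regular game, the minimax regret divided by $\sqrt T$ converges. So does the value of the game under any prior on the comparator, uniformly in the prior (Theorem 3.2).
- **An anytime strategy that loses a factor of 2.** Every regular game satisfies $c_{\rm any}\le 2c_{\rm fix}$ (Theorem 3.3). The idea is to act in round $t$ as if about $t$ rounds remained.
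- **A matching lower bound.** There are contextual bandit problems with three arms and $N+1$ threshold policies for which $c_{\rm fix}\sim\sqrt{\ln N}$ and $c_{\rm any}\sim2\sqrt{\ln N}$ (Theorem 5.4).

These results concern pseudo-regret against adaptive adversaries, as $T\to\infty$ with the game fixed. Our strategy comes from the minimax theorem, and we make no claim about its efficiency.

### 1.2 Related Work

**Fixed-time and anytime regret.** Luo and Schapire (2014) obtain anytime algorithms for full-information problems by pretending that the horizon is random. For $K$-armed bandits with losses in $[0,1]$, known upper bounds have leading terms $\sqrt{2KT}$ for fixed time (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019) and $2\sqrt{Kt}$ for anytime (Zimmert and Seldin, 2021). Our theorem compares the optimal constants themselves, without computing them.

**Bayesian duality.** The recursion in Section 2 is the standard one for repeated games with incomplete information (Aumann and Maschler, 1995). Limit theorems at scale $\sqrt T$ are known for some such games with observed actions (Mertens and Zamir, 1976; De Meyer, 2010). Bubeck et al. (2015) and Lattimore and Szepesvári (2019) used Bayesian arguments to bound adversarial regret under partial feedback.

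**Continuous-time limits.** Drenska and Kohn (2020) proved that the value of the experts' problem converges to the solution of a PDE. Under partial feedback, Kobzar and Kohn (2022) analyze a symmetric two-armed bandit, and Bayraktar, Ekren and Zhang (2023) derive regret bounds from smooth sub- and supersolutions. Our convergence proof follows the general scheme of Barles and Souganidis (1991). The additional work is to control the value near the boundary of the simplex and to rescale the adversary's optimal moves.

### 1.3 Basic Notation

We write $\Delta(G)$ for the probability distributions on a finite set $G$, and $e_f$ for the point mass at $f$. The Euclidean norm is $|\cdot|$. A vector is *tangent* at $p$ if its entries sum to zero and vanish outside the support of $p$. We identify a symmetric matrix $\Gamma$ with the form $\Gamma(h)=h^\top\Gamma h$. The least concave majorant of $W$ is $\operatorname{cav}W$.

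## 2 The Prediction Problem with Partial Feedback

A **game** has finite sets of contexts $X$, actions $A$, outcomes $Z$, and policies $F\subseteq A^X$. We set $n=|F|$. Under outcome $z$, action $a$ has loss $\ell(a,z)$ and produces a signal with law $S_a(\cdot\mid z)$ on a finite set. We discard signals that never occur. Both $\ell$ and $S_a$ extend linearly to measures on $Z$. An action is **optimal** for $\nu\in\Delta(Z)$ if it minimizes $\ell(\cdot,\nu)$. We also put
$$d_a(\nu,\nu')=\sum_s|S_a(s\mid\nu)-S_a(s\mid\nu')|.$$

In round $t$ the adversary picks $(x_t,z_t)$, possibly at random and depending on the whole past. The player sees $x_t$, picks $a_t$, and sees its signal. The **regret** of a randomized strategy $\pi$ is
$$R_T(\pi)=\max_{f\in F}\ \sup_{\text{adversary}}\mathbb E\,[\mathrm{Reg}_T(f)],\qquad \mathrm{Reg}_T(f)=\sum_{t=1}^T\big(\ell(a_t,z_t)-\ell(f(x_t),z_t)\big).$$
With one context and $F=A$, this is ordinary partial monitoring. Define
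$$V_T=\inf_\pi R_T(\pi),\qquad c_{\rm fix}=\limsup_{T\to\infty}\frac{V_T}{\sqrt T},\qquad c_{\rm any}=\inf_\pi\,\limsup_{t\to\infty}\frac{R_t(\pi)}{\sqrt t}.$$

**Definition 2.1.** A game is **regular** if the following hold.

- **(R1)** There is $\kappa>0$ such that, for all $a,b\in A$ and $\nu,\nu'\in\Delta(Z)$,
$$\big(\ell(a,\nu)-\ell(b,\nu)\big)-\big(\ell(a,\nu')-\ell(b,\nu')\big)\le\kappa\big(d_a(\nu,\nu')+d_b(\nu,\nu')\big).$$
- **(R2)** For every $\nu$ there is a distribution $\nu^*$ under which all signals have positive probability and all actions optimal for $\nu$ remain optimal.
- **(R3)** For every $f\in F$ there are $x$ and $\nu$ such that $f(x)$ is optimal for $\nu$.

Condition (R1) is a pairwise form of local observability (Bartók et al., 2014). It holds whenever each action reveals its own loss, and it holds for strongly observable feedback graphs. Conditions (R2) and (R3) hold whenever all actions tie under some distribution with full support. For linear losses and a symmetric outcome set such as $\{\pm1\}^K$, the uniform distribution has this property.

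We next describe the game in which the comparator $f$ is drawn from $p\in\Delta(F)$ and told only to the adversary. A **move** consists of a context $x$ and distributions $\nu_f\in\Delta(Z)$ for $f\in F$. Let $\bar\nu=\sum_fp_f\nu_f$. Action $a$ has expected regret
$$r(a)=\sum_fp_f\big(\ell(a,\nu_f)-\ell(f(x),\nu_f)\big).$$
It yields signal $s$ with probability $S_a(s\mid\bar\nu)$, and the posterior becomes $p^+_f=p_fS_a(s\mid\nu_f)/S_a(s\mid\bar\nu)$. We write $\mathbb E_a$ for the expectation over $s$, so that $\mathbb E_a\,p^+=p$. The **value functions** are $W_0=0$ and
$$W_T=\operatorname{cav}(\mathcal BW_{T-1}),\qquad\text{where}\quad \mathcal BW(p)=\max_{\text{moves}}\ \min_{a\in A}\big\{r(a)+\mathbb E_aW(p^+)\big\}.$$

Both operations preserve continuity on the simplex, and the concave majorant is attained by finite mixtures. By (R3) we have $W_T(e_f)=0$, so concavity gives $W_T\ge0$. Both operations are monotone, and hence $W_{T-1}\le W_T$.

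**Lemma 2.2.** *For all $p$ and $T$ there are adversaries, one for each $f$, such that every strategy has $\mathbb E\,[\mathrm{Reg}_T(f)]\ge W_T(p)$ when $f\sim p$.*

**Proof.** Write $p=\sum_i\lambda_ip^i$ with $W_T(p)=\sum_i\lambda_i\,\mathcal BW_{T-1}(p^i)$. The adversary draws $i$ with probability $\lambda_ip^i_f/p_f$, so that $f\sim p^i$ given $i$. It plays a maximizing move for $p^i$ and continues from the resulting posterior. Given $i$, the player's first action is independent of $f$ and the outcome. The claim follows by induction on $T$. ∎

## 3 Anytime Regret from Fixed-Time Values

In this section we use the functions $W_k$ as potentials. In round $t$ the player pretends that $k_t$ rounds remain. It pays a penalty whenever $k_t$ does something other than count down.

**Lemma 3.1.** *For every sequence $k_1,k_2,\ldots$ of positive integers there is a strategy $\pi$ such that, for all $t$,*
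$$R_t(\pi)\le U_t:=\max W_{k_1}+\sum_{i<t}\max\big(W_{k_{i+1}}-W_{k_i-1}\big),$$
*where the maxima are over $\Delta(F)$.*

**Proof.** Fix $T$. Consider any joint distribution of a horizon $\tau\le T$, a policy $f$, and a deterministic adversary. We construct a player with $\mathbb E[\mathrm{Reg}_\tau(f)-U_\tau]\le0$.

In round $t$, condition on $\tau\ge t$ and on the player's observations up to and including $x_t$. Let $p_t$ be the conditional law of $f$, and let $\nu_f$ be the law of $z_t$ given $f$ as well. This defines a move. Since $\mathcal BW_{k_t-1}\le W_{k_t}$, the player can choose $a_t$ with
$$r(a_t)\le W_{k_t}(p_t)-\mathbb E_{a_t}W_{k_t-1}(p_t^+).$$
Learning whether $\tau>t$, and then learning $x_{t+1}$, refines the posterior $p_t^+$. As $W_{k_t-1}$ is concave and non-negative,
$$\mathbb E\big[\mathbf 1_{\tau\ge t}W_{k_t-1}(p_t^+)\big]\ge\mathbb E\big[\mathbf 1_{\tau>t}W_{k_t-1}(p_{t+1})\big].$$
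Let $Y_t=\mathbb E[\mathbf 1_{\tau\ge t}W_{k_t}(p_t)]$. Round $t$ therefore contributes at most $Y_t-Y_{t+1}+(U_{t+1}-U_t)\Pr(\tau>t)$ to $\mathbb E\,[\mathrm{Reg}_\tau(f)]$. These bounds sum to at most $\mathbb E\,U_\tau$.

Both sides have finitely many deterministic strategies for $T$ rounds. The minimax theorem thus gives one strategy with $R_t\le U_t$ for all $t\le T$. Finally, describe a strategy by its conditional action distributions. These form a compact product of simplices on which each $R_t$ is continuous, so we may let $T\to\infty$. ∎

Taking $k_t=T-t+1$ for $t\le T$ and using Lemma 2.2 gives
$$V_T=\max W_T.\tag{1}$$
To use other sequences we need to compare $W_k$ for different $k$ at the same prior. The next theorem, proved in Section 4, makes this possible.

**Theorem 3.2.** *In a regular game, $W_T/\sqrt T$ converges uniformly on $\Delta(F)$ to a continuous concave function $w$. In particular, $V_T/\sqrt T\to c_{\rm fix}=\max w$.*

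**Theorem 3.3.** *Every regular game satisfies $c_{\rm any}\le2c_{\rm fix}$.*

**Proof.** Fix $\delta\in(0,1)$. Let $t_0=1$, $n_j=\lceil\delta t_j\rceil$ and $t_{j+1}=t_j+n_j$. Set $k_1=1$. In rounds $t_j+1,\ldots,t_{j+1}$, let $k_t$ take the values $t_j,t_j-1,\ldots,t_j-n_j+1$.

Apart from the first round, the only penalties in Lemma 3.1 occur at the times $t_{j+1}$. By Theorem 3.2, they equal
$$\max\big(W_{t_j+n_j}-W_{t_j-n_j}\big)=\Big(c_{\rm fix}\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)+o(1)\Big)\sqrt{t_j}.$$
Since $t_{j+1}\ge(1+\delta)t_j$, we have $\sum_{j:\,t_{j+1}<t}\sqrt{t_j}\le\sqrt t/(\sqrt{1+\delta}-1)$. Hence
$$c_{\rm any}\le c_{\rm fix}\cdot\frac{\sqrt{1+\delta}-\sqrt{1-\delta}}{\sqrt{1+\delta}-1}.$$
The fraction tends to $2$ as $\delta\to0$. ∎

## 4 The Continuous-Time Limit

We now prove Theorem 3.2 for a fixed regular game. The first step is a compactness estimate, whose proof is in Appendix A.

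**Lemma 4.1.** *The functions $W_T/\sqrt T$, for $T\ge1$, are uniformly bounded and equicontinuous on $\Delta(F)$.*

Thus $\overline w=\limsup_T W_T/\sqrt T$ and $\underline w=\liminf_T W_T/\sqrt T$ are continuous, and $\underline w$ is concave. It suffices to show that they are equal. We do this by comparing both to a game in which the posterior diffuses.

Let $p$ have support $G$. An **infinitesimal move** at $p$ consists of:

- a context $x$;
- a distribution $\nu^\circ$ under which all signals have positive probability and $f(x)$ is optimal for every $f\in G$;
- non-negative measures $u_f$ on $Z$, for $f\in G$, with a common total mass $\|u\|$.

Let $\bar u=\sum_fp_fu_f$, and define
$$r_u(a)=\sum_{f\in G}p_f\big(\ell(a,u_f)-\ell(f(x),u_f)\big),\qquad m_{a,s}=\Big(p_f\big(S_a(s\mid u_f)-S_a(s\mid\bar u)\big)\Big)_{f\in G}.$$
Each $m_{a,s}$ is tangent at $p$. The **value** of the move against a quadratic form $\Gamma$ is
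$$\operatorname{val}(\Gamma)=\min_{a\in A}\Big\{r_u(a)-\frac12\sum_s\frac{\Gamma(m_{a,s})}{S_a(s\mid\nu^\circ)}\Big\}.$$
The first term is the rate of regret. The second is the Itô correction for a potential with Hessian $-\Gamma$.

A move can be **transported** to any $p'$ with support $G$ and $p'\ge(1-\theta)p$, where $\theta\in[0,1]$. Keep $x$ and $\nu^\circ$, and define $u'$ by
$$p'_fu'_f=(1-\theta)p_fu_f+\big(p'_f-(1-\theta)p_f\big)\bar u.$$
This preserves $\|u\|$ and $\bar u$, and it gives
$$m'_{a,s}=(1-\theta)m_{a,s},\qquad r_{u'}(a)\ge(1-\theta)r_u(a)-\theta\operatorname{gap}(u),\tag{2}$$
where $\operatorname{gap}(u)=\max_{f\in G}\ell(f(x),\bar u)-\min_a\ell(a,\bar u)$.

We also need a fact about sequences. If $\limsup_T M_T/\sqrt T=0$, then along some subsequence
$$M_T=o(\sqrt T)\quad\text{and}\quad M_T-M_{T-1}\ge-o(1/\sqrt T).\tag{3}$$
Indeed, for each $\eta>0$ the sequence $M_T+\eta\sqrt T$ is unbounded above, so it has infinitely many positive record values. At those times $M_T\ge-\eta\sqrt T$ and $M_T-M_{T-1}\ge-\eta/\sqrt T$. A diagonal choice gives (3).

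**Lemma 4.2.** *Consider an infinitesimal move at $p$, and a linear space $E$ of tangent vectors containing every $m_{a,s}$. Suppose that $\underline w$ restricted to $p+E$ has a second-order expansion at $p$ with Hessian $-\Gamma$. Then $\operatorname{val}(\Gamma)\le\underline w(p)/2$.*

**Proof.** Fix $\eta>0$. Let $\psi(p+h)$ be the Taylor polynomial minus $\eta|h|^2/2$. On a small closed ball $B\subseteq p+E$ around $p$, the function $\psi-\underline w$ has a strict maximum of $0$ at $p$.

Let $M_T=\max_B(\sqrt T\psi-W_T)$, attained at $p_T$. Equicontinuity gives $\limsup M_T/\sqrt T=0$, and $p_T\to p$ along a subsequence satisfying (3).

Transport the move to $p_T$ with $\theta\to0$, and let $\varepsilon=1/\sqrt T$. At $p_T$, play the context $x$ and the distributions
$$\nu_f=(1-\varepsilon\|u\|)\nu^\circ+\varepsilon u'_f.$$
Every $f(x)$ with $f\in G$ is optimal for $\nu^\circ$, so $r(a)\ge\varepsilon r_u(a)-o(\varepsilon)$. The posterior moves by $\varepsilon(1-\theta)m_{a,s}/S_a(s\mid\bar\nu)$, where $\bar\nu\to\nu^\circ$, so it stays in $B$ for large $T$. Therefore
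$$\begin{aligned}\sqrt T\psi(p_T)-M_T=W_T(p_T)&\ge\min_a\big\{r(a)+\sqrt{T-1}\,\mathbb E_a\psi(p^+)\big\}-M_{T-1}\\&\ge\sqrt{T-1}\,\psi(p_T)+\varepsilon\operatorname{val}(\Gamma+\eta I)-M_{T-1}-o(\varepsilon).\end{aligned}$$
Divide by $\varepsilon$ and use (3) to get $\operatorname{val}(\Gamma+\eta I)\le\underline w(p)/2$. Now let $\eta\to0$. ∎

The converse inequality is harder, because an optimal move in the discrete game need not have this special form.

**Lemma 4.3.** *For each $\delta>0$ there is $C_\delta$, depending only on $\delta$ and the game, with the following property. Let $q$ have support $G$ with $|G|\ge2$, and let $q_f\ge\delta$ on $G$. Suppose that, for some $\xi$ and some $\Gamma\succeq0$,*
$$\overline w(q+h)\le\overline w(q)+\langle\xi,h\rangle-\tfrac12\Gamma(h)-\delta|h|^2+o(|h|^2)\tag{4}$$
*for tangent $h$. Let $p\in\Delta(G)$ satisfy $|p-q|\le\delta/4$. Then the supremum of $\operatorname{val}(\Gamma)$ over the infinitesimal moves at $p$ is at least $\overline w(q)/2-C_\delta|p-q|$.*

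We first deduce the theorem from these lemmas. A function is *semiconvex* if adding a multiple of $|p|^2$ makes it convex. We use two classical facts about such a function $\Psi$ (Crandall, Ishii and Lions, 1992, Theorem A.2 and Lemma A.3). First, $\Psi$ has a second-order expansion almost everywhere. Second, for each $\eta>0$, every neighbourhood of an interior maximizer contains a set of positive measure on which $\nabla^2\Psi\preceq\eta I$.

**Proof of Theorem 3.2.** Suppose that $\overline w\ne\underline w$. Choose a minimal $G$ with $\gamma:=\max_{\Delta(G)}(\overline w-\underline w)>0$. Then $|G|\ge2$, and the two functions agree on the relative boundary of $\Delta(G)$. Let $\delta_0=\gamma/8$. For $\beta>0$ and $p\in\Delta(G)$, define
$$w^\beta(p)=\max_{q\in\Delta(G)}\big\{\overline w(q)-\beta|p-q|^2\big\},\qquad\Psi(p)=w^\beta(p)-\underline w(p)+2\delta_0|p|^2.$$
The functions $w^\beta$, $-\underline w$ and $\Psi$ are semiconvex, and $\max\Psi\ge\gamma$.

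Suppose that $\Psi(p)\ge\gamma-\delta_0$ and that $q$ attains the maximum defining $w^\beta(p)$. Then
$$\overline w(q)-\underline w(p)\ge\gamma/2\quad\text{and}\quad|p-q|^2\le(\max\overline w)/\beta.\tag{5}$$
For large $\beta$, uniform continuity gives $\overline w-\underline w\ge\gamma/4$ at both $p$ and $q$. Their coordinates in $G$ are therefore at least some $\delta\in(0,\delta_0]$ that does not depend on $\beta$. In particular, the maximizers of $\Psi$ are interior.

By the two facts above, we can choose such a $p$ at which $w^\beta$ and $\underline w$ have second-order expansions and $\nabla^2\Psi(p)\preceq2\delta_0I$. Let $\Gamma=-\nabla^2\underline w(p)\succeq0$. Then $\nabla^2w^\beta(p)\preceq-\Gamma-2\delta_0I$. The definition of $w^\beta$ gives
$$\overline w(q+h)-\overline w(q)\le w^\beta(p+h)-w^\beta(p),$$
so (4) holds. Lemmas 4.2 and 4.3 now yield $\overline w(q)-\underline w(p)\le2C_\delta|p-q|$. This contradicts (5) for large $\beta$.

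Hence $W_T/\sqrt T$ converges pointwise, and by Lemma 4.1 it converges uniformly. The last assertion follows from (1). ∎

### 4.1 Proof of Lemma 4.3

Let $\Gamma'=\Gamma+\delta I$ and $\phi(q+h)=\overline w(q)+\langle\xi,h\rangle-\frac12\Gamma'(h)$. By (4), $\overline w-\phi$ has a strict maximum of $0$ at $q$ on some closed ball $B\subseteq\Delta(G)$ of radius $2\rho$ around $q$. Let $M_T=\max_B(W_T-\sqrt T\phi)$, attained at $q_T$. As before, pass to a subsequence along which (3) holds and $q_T\to q$.

**Extracting a move.** For large $T$ we have $W_T(q_T)=\mathcal BW_{T-1}(q_T)$. Otherwise $W_T$ would be affine on a segment of $\Delta(G)$ with $q_T$ in its interior. Then $W_T-\sqrt T\phi$ would be strictly convex on that segment and could not have a local maximum at $q_T$.

Let $(x,\nu)$ be a maximizing move at $q_T$. Passing to a further subsequence, assume that $x$ is constant and that $\bar\nu\to\nu^\infty$.

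Let $\varepsilon=1/\sqrt{T-1}$, and let $L$ be the affine function tangent to $\phi$ at $q_T$. Consider the convex function
$$K=L+\varepsilon M_{T-1}-\varepsilon W_{T-1}\quad\text{on }\Delta(G).$$
For $q_T+h\in B$ it satisfies $K(q_T+h)\ge\frac12\Gamma'(h)\ge\frac\delta2|h|^2$. Put $J_a=\mathbb E_aK(p^+)$, where $p^+$ is the posterior obtained from $q_T$. For every action $a$,
$$r(a)+\mathbb E_aW_{T-1}(p^+)\ge W_T(q_T)=\sqrt T\phi(q_T)+M_T.$$
Substituting the definition of $K$ and using (3), we get
$$r(a)\ge\varepsilon\big(\overline w(q)/2-o(1)\big)+J_a/\varepsilon.\tag{6}$$

**Bounding the motion of the posterior.** Since $r$ is bounded, (6) and Jensen's inequality give $0\le K(q_T)\le J_a=O(\varepsilon)$. On the sphere of radius $\rho$ around $q_T$ we have $K\ge\delta\rho^2/2$. By convexity, the same bound holds outside that sphere for large $T$.

Call a signal *long* if $|p^+-q_T|>\rho$. Long signals have total probability at most $2J_a/(\delta\rho^2)$. Define
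$$D_a=\mathbb E_a\|p^+-q_T\|_1=\sum_fq_{T,f}\,d_a(\nu_f,\bar\nu).$$
Treat the long signals separately and apply Cauchy–Schwarz to the others. Since $J_a\to0$, for large $T$ this gives
$$D_a\le\sqrt{2nJ_a/\delta}+4J_a/(\delta\rho^2)\le2\sqrt{nJ_a/\delta}.$$
Together with (6), we obtain a bound whose constants do not involve $\rho$ or $\Gamma$:
$$r(a)\ge-\varepsilon+\frac{\delta D_a^2}{4n\varepsilon}.\tag{7}$$

**Bounding the gaps.** Let $b$ be optimal for $\bar\nu$. Put $g_a=\ell(a,\bar\nu)-\ell(b,\bar\nu)$ and $\bar g=\sum_fq_{T,f}\,g_{f(x)}$. Let $A'=\{b\}\cup\{f(x):f\in G\}$ and $D=\max_{a\in A'}D_a$. We have $q_{T,f}\,d_{f(x)}(\nu_f,\bar\nu)\le D_{f(x)}$, so (R1) gives
$$r(a)\le g_a-\bar g+\kappa(n+1)D\qquad\text{for all }a\in A'.$$
Combine this with (7). Then add the resulting inequality for $b$ to the $q_T$-average of those for $f(x)$. Each action in $A'$ receives weight at least $\delta/2$, so
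$$\bar g\le2\varepsilon+2\kappa(n+1)D-\frac{\delta^2D^2}{8n\varepsilon}.$$
Maximizing the right-hand side over $D$ shows that
$$\max_{f\in G}g_{f(x)}\le2\bar g/\delta\le C\varepsilon,\tag{8}$$
where $C$ depends only on $\delta$, $\kappa$ and $n$.

**Building the infinitesimal move.** By (8), each $f(x)$ with $f\in G$ is optimal for $\nu^\infty$. Let $\nu^*$ be given by (R2) for $\nu^\infty$. Choose $\zeta\in(0,1)$ with $\Gamma\preceq(1-\zeta)\Gamma'$, and set
$$\nu^\circ=(1-\zeta)\nu^\infty+\zeta\nu^*,\qquad u_f=\nu_f/\varepsilon.$$
This is an infinitesimal move at $q_T$ with $r_u(a)=r(a)/\varepsilon$ and $\operatorname{gap}(u)\le C$. Since $\varepsilon m_{a,s}=S_a(s\mid\bar\nu)(p^+-q_T)$,
$$\frac{\varepsilon^2}2\sum_s\frac{\Gamma(m_{a,s})}{S_a(s\mid\nu^\circ)}=\mathbb E_a\Big[\frac{S_a(s\mid\bar\nu)}{S_a(s\mid\nu^\circ)}\cdot\frac12\Gamma(p^+-q_T)\Big].$$
For large $T$ the expression in brackets is at most $K(p^+)$. Indeed, the ratio of probabilities is eventually at most $1/(1-\zeta)$, which settles the signals that are not long. For a long signal the ratio is $O(\varepsilon)$, whereas $K(p^+)\ge\delta\rho^2/2$.

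The right-hand side is therefore at most $J_a$, and (6) gives $\operatorname{val}(\Gamma)\ge\overline w(q)/2-o(1)$.

Finally, transport the move to $p$ with $\theta=2|p-q_T|/\delta$, which is at most $1$ for large $T$. By (2) and $\Gamma\succeq0$, the new value is at least $(1-\theta)(\overline w(q)/2-o(1))-C\theta$. Letting $T\to\infty$ proves the lemma with $C_\delta=(2C+\max\overline w)/\delta$. ∎

## 5 A Matching Lower Bound

We use a contextual version of apple tasting (Helmbold, Littlestone and Long, 2000). The game $\mathcal G_N$ has contexts $1,\ldots,N$, outcomes $z\in\{\pm1\}$, and three actions: **skip** has loss $0$, **probe** has loss $z$, and **pay** has loss $1$. The player observes only its own loss. The policies are $f\in\{1,\ldots,N+1\}$, where
$$f(x)=\begin{cases}\text{skip}&\text{if }x<f,\\ \text{probe}&\text{if }x=f,\\ \text{pay}&\text{if }x>f.\end{cases}$$
The game is regular. Condition (R1) holds with $\kappa=1$. Pay is never optimal, and the other two actions tie under the uniform distribution, which gives (R2) and (R3).

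The action pay forces the adversary to use the contexts in order. Before it moves past context $k$, it must give up on policy $k$. It can therefore create regret only by running a steady risk that the game effectively ends. This risk hurts the adversary when the horizon is fixed. Against an anytime player, it can make the horizon coincide with that ending.

We will need the following computation. Let $p$ have at least two points in its support, let $k$ be the smallest, and let $y=p_k$. Consider an infinitesimal move at $p$ with context $k$. Both skip and probe must be optimal, so $\nu^\circ$ is uniform. Let $\mu_f=\sum_zz\,u_f(z)$. These numbers can be arbitrary. Put $\bar\mu=\sum_fp_f\mu_f$ and $h_f=p_f(\mu_f-\bar\mu)$. Skip reveals nothing and $m_{\text{probe},\pm1}=\pm h/2$, so
$$\operatorname{val}(\Gamma)=\min\Big\{-y\mu_k,\ \ \bar\mu-y\mu_k-\tfrac12\Gamma(h)\Big\}.\tag{9}$$
The two entries correspond to skip and probe. Pay is never better than skip.

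### 5.1 The Fixed-Time Regret

**Proposition 5.1.** *For $N\ge2$, the game $\mathcal G_N$ has $c_{\rm fix}\le\sqrt{\ln N}+2/\sqrt{\ln N}$.*

**Proof.** Let $\alpha=1/\sqrt{\ln N}$, and let $H$ be the binary entropy in nats. For $q\in\Delta(F)$, let $k$ be the smallest point of its support and $y=q_k$. Define
$$\phi(q)=\frac{1-y}\alpha+\alpha H(y)+\frac{(N+1-k)\alpha}N.$$
The first two terms sum to at most $\alpha\ln(1+e^{1/\alpha^2})\le1/\alpha+\alpha/N$, and their sum tends to $1/\alpha$ as $y\to0$. The last term drops by at least $\alpha/N$ when $k$ increases. Hence $\phi$ is lower semicontinuous and $0\le\phi\le1/\alpha+2\alpha$. It suffices to show that $w\le\phi$.

If this fails, then for some $\delta>0$ the function $w(q)-\phi(q)-\delta(1-|q|^2)$ attains a positive maximum at a point $q$. This point is not a vertex, because $w$ vanishes at the vertices. In the tangent directions at $q$, the function $\phi$ is smooth with Hessian $-\Gamma$, where
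$$\Gamma(h)=\frac{\alpha h_k^2}{y(1-y)}.$$
So (4) holds. After decreasing $\delta$ if necessary, Lemma 4.3 with $p=q$ shows that the supremum of $\operatorname{val}(\Gamma)$ at $q$ is at least $w(q)/2$.

On the other hand, every infinitesimal move at $q$ has $x\le k$, since pay is never optimal. If $x<k$, then skip shows that the value is at most $0$. If $x=k$, average the entries of (9) with weights $1-y$ and $y$ to get
$$\operatorname{val}(\Gamma)\le-h_k-\frac{\alpha h_k^2}{2(1-y)}\le\frac{1-y}{2\alpha}.$$
Thus $w(q)\le(1-y)/\alpha\le\phi(q)$, a contradiction. ∎

### 5.2 The Anytime Regret

We first bound the regret that the adversary can extract from a block of $M$ contexts.

**Lemma 5.2.** *Let $y\in(0,1)$ and $\sigma=(1-y)^M$. In $\mathcal G_M$, let $p_k=y(1-y)^{k-1}$ for $k\le M$, and let $p_{M+1}=\sigma$. Then*
$$w(p)\ge\sigma\sqrt{2My\ln(1/y)}-1.$$

**Proof.** Fix $k\le M$ and a distribution $p'$ supported above $k$. For now let $y$ vary, and consider the concave function $v(y)=w(ye_k+(1-y)p')$.

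Suppose that $v$ has a second-order expansion at $y\in(0,1)$. Let $t>0$ and $\lambda=-v''(y)t^2/2$. In (9), choose $\mu_k=\lambda-t/y$, and $\mu_f=\lambda+t/(1-y)$ for $f>k$. Then $\bar\mu=\lambda$ and $h=-t(e_k-p')$. Let $-\Gamma$ be the Hessian of $w$ along the line $E$ spanned by $e_k-p'$. Then $\frac12\Gamma(h)=\lambda$, and both entries of (9) equal $t-y\lambda$. Lemma 4.2 gives $t+yv''(y)t^2/2\le v(y)/2$ for all $t>0$. Hence
$$-v''(y)\,y\,v(y)\ge1\qquad\text{for almost every }y.\tag{10}$$

Let $c=v(0)$. We claim that
$$v(y)\ge\psi(y):=c(1-y)+\frac{y\ln(1/y)}{c+1}.$$
The two functions agree at $0$ and $1$, and $\psi\le c+1$. On a maximal open interval where $v<\psi$, inequality (10) gives $v''\le-1/((c+1)y)=\psi''$ almost everywhere. The singular part of $v''$ is non-positive, so $v-\psi$ is concave on that interval. It vanishes at both endpoints and is therefore non-negative, a contradiction.

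Write $b=v(y)+1$, $b'=c+1$ and $L=\ln(1/y)$. The claim gives $b\ge(1-y)b'+yL/b'$, and so
$$b^2\ge(1-y)^2(b')^2+2(1-y)yL.$$
Start from $p'=e_{M+1}$ and apply this for $k=M,\ldots,1$. The result is $(w(p)+1)^2\ge2MyL(1-y)^{2M}$. ∎

**Proposition 5.3.** *As $N\to\infty$, the game $\mathcal G_N$ has $c_{\rm any}\ge(2-o(1))\sqrt{\ln N}$.*

**Proof.** Fix $\theta\in(0,1)$ and a positive integer $J$. Let $M=\lfloor N/J\rfloor$ and $y=\theta/M$. Take $\sigma$ and $p$ from Lemma 5.2, and let $g=w(p)$, computed in $\mathcal G_M$. Divide the first $JM$ contexts into $J$ consecutive blocks of size $M$.

Draw $f=k$ with probability $y(1-y)^{k-1}$ for $k\le JM$, and otherwise let $f=N+1$. For large $T$, let $t_0=0$ and $t_j=\lceil T\sigma^{-2j}\rceil$ for $j\ge1$. Set the horizon to $\tau=t_j$ if $f$ lies in block $j$, and to $\tau=t_J$ if $f=N+1$.

In rounds $t_{j-1}+1,\ldots,t_j$ the adversary uses only the contexts of block $j$. These form a copy of $\mathcal G_M$ in which every policy beyond the block acts as policy $M+1$. The adversary follows Lemma 2.2 in this copy, with prior $p$.

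Block $j$ is reached with probability $\sigma^{j-1}$. Given that it is reached, the earlier history is independent of $f$, and the image of $f$ in the copy has law $p$. So, by Theorem 3.2, every strategy $\pi$ satisfies
$$\mathbb E\,[\mathrm{Reg}_\tau(f)]\ge\sum_{j=1}^J\sigma^{j-1}g\sqrt{t_j-t_{j-1}}-o(\sqrt T)\ge\Big(\frac{Jg\sqrt{1-\sigma^2}}\sigma-o(1)\Big)\sqrt T$$
as $T\to\infty$. Moreover,
$$\mathbb E\sqrt\tau=\sum_{j=1}^J\sigma^{j-1}(1-\sigma)\sqrt{t_j}+\sigma^J\sqrt{t_J}=\Big(\frac{J(1-\sigma)}\sigma+1+o(1)\Big)\sqrt T.$$
The horizon is determined by $f$ before play begins, so $\mathbb E\,[\mathrm{Reg}_\tau(f)]\le\mathbb E\,[R_\tau(\pi)]$. Since $\tau\ge T$, it follows that
$$c_{\rm any}\ge\frac{g\sqrt{1-\sigma^2}}{1-\sigma+1/J}.$$
As $N\to\infty$, we have $\sigma\to e^{-\theta}$ and $\ln(1/y)\sim\ln N$. Lemma 5.2 then gives
$$\liminf_{N\to\infty}\frac{c_{\rm any}}{\sqrt{\ln N}}\ge\frac{e^{-\theta}\sqrt{2\theta(1-e^{-2\theta})}}{1-e^{-\theta}+1/J}.$$
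Let $J\to\infty$ and then $\theta\to0$. The right-hand side tends to $2$. ∎

Combining Theorem 3.3 with Propositions 5.1 and 5.3 gives our main result.

**Theorem 5.4.** *As $N\to\infty$, the games $\mathcal G_N$ satisfy $c_{\rm fix}\sim\sqrt{\ln N}$ and $c_{\rm any}\sim2\sqrt{\ln N}$. Consequently, over all regular games with $c_{\rm fix}>0$,*
$$\sup\frac{c_{\rm any}}{c_{\rm fix}}=2.$$

## Appendix A. Missing Proofs of Section 4

**Proof of Lemma 4.1.** *Boundedness.* We use the argument of Russo and Van Roy (2016). Given a move at $p$, play $f'(x)$ with $f'\sim p$. Let $\mathcal I$ be the expected decrease in the Shannon entropy $\operatorname{Ent}$ of the posterior. By Pinsker's inequality,
$$2\mathcal I\ge\sum_{f,f'}p_fp_{f'}\,d_{f'(x)}(\nu_f,\bar\nu)^2.$$
The expected regret would be zero if each $\nu_f$ were replaced by $\bar\nu$. By (R1) and Cauchy–Schwarz, it is therefore at most
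$$\kappa\sum_{f,f'}p_fp_{f'}\big(d_{f'(x)}(\nu_f,\bar\nu)+d_{f(x)}(\nu_f,\bar\nu)\big)\le2\kappa\sqrt{2n\mathcal I}\le\lambda\mathcal I+\frac{2\kappa^2n}\lambda$$
for any $\lambda>0$. Entropy is concave, so induction gives $W_T\le\lambda\operatorname{Ent}+2\kappa^2nT/\lambda$. Taking $\lambda=\sqrt T$ shows that $V_T=O(\sqrt T)$.

*Removing one policy.* Extend $W_k$ and $\mathcal BW_k$ to $\mathbb R^F_{\ge0}$ by positive homogeneity. Then $W_k$ is concave and non-negative, and hence non-decreasing in each coordinate.

Fix $T$, $g\in F$ and $\eta\in(0,1)$. Write $\mu'$ for $\mu$ with coordinate $g$ set to zero, and let $\Lambda_k=\kappa(\sqrt T+2k/\sqrt T)$. We show by induction on $k\le T$ that
$$W_k(\mu)\le(1+\eta)W_k(\mu')+\Lambda_k\sqrt{\mu_g\|\mu'\|_1}+2V_T\,\mu_g/\eta.\tag{11}$$
The case $k=0$ is clear. The right-hand side is concave, so for $k\ge1$ it suffices to bound $\mathcal BW_{k-1}(\mu)$. If $\mu_g\ge\eta\|\mu'\|_1$, the last term alone suffices, by (1). If $\mu_g=0$, the first term suffices. Otherwise rescale so that $\|\mu'\|_1=1$ and $y:=\mu_g\in(0,\eta)$.

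Fix a move, and compute $r$, $\bar\nu$ and $p^+$ under the prior $\mu'$. Let $a$ minimize $r(a)+\mathbb E_aW_{k-1}(p^+)$, and let $b=g(x)$. Abbreviate $d_a=d_a(\nu_g,\bar\nu)$ and $d_b=d_b(\nu_g,\bar\nu)$. Play $a$ with probability $1/(1+y)$ and $b$ otherwise. By (R1), the $\mu$-weighted regret in this round is at most
$$r(a)+\frac{\kappa y}{1+y}(d_a+d_b).$$

Now apply (11) for $k-1$ to the unnormalized posteriors, and sum over signals. We treat its three terms in turn.

- Let $\Theta=W_k(\mu')-\mathbb E_aW_{k-1}(p^+)$. By the choice of $a$, concavity, and $W_{k-1}\le W_k$, we have $\Theta\ge\max\{r(a),0\}$ and $\mathbb E_bW_{k-1}(p^+)\le W_k(\mu')$. The first term thus contributes at most
$$(1+\eta)\Big(W_k(\mu')-\frac\Theta{1+y}\Big)\le(1+\eta)W_k(\mu')-r(a).$$
- Distributions $P,Q$ satisfy $\sum_s\sqrt{P(s)Q(s)}\le1-\|P-Q\|_1^2/8$. The second term thus contributes at most
$$\Lambda_{k-1}\sqrt y\,\Big(1-\frac{d_a^2+yd_b^2}{8(1+y)}\Big).$$
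- The third term is linear and keeps its value.

Add these bounds to the regret of the round. Maximizing over $d_a$ and $d_b$, the terms involving them total at most
$$\frac{2\kappa^2(y^2+y)}{(1+y)\Lambda_{k-1}\sqrt y}=\frac{2\kappa^2\sqrt y}{\Lambda_{k-1}}\le(\Lambda_k-\Lambda_{k-1})\sqrt y.$$
This proves (11).

*Equicontinuity.* If $\|\mu\|_1\le1$ and $\mu_g\le\eta^2$, then (11) gives $W_T(\mu)\le W_T(\mu')+3\eta(V_T+\kappa\sqrt T)$.

Let $p,q\in\Delta(F)$ satisfy $|p-q|\le\eta^4$. Set the coordinates of $p$ that are below $\eta^2$ to zero, one at a time, and call the result $\mu$. Then $(1-\eta^2)\mu\le q$, so $W_T(\mu)\le W_T(q)+\eta^2V_T$. Altogether,
$$W_T(p)-W_T(q)\le3n\eta(V_T+\kappa\sqrt T)+\eta^2V_T=O(\eta\sqrt T),$$
with a constant that depends only on the game. ∎

## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- G. Barles and P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 1991.
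- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- E. Bayraktar, I. Ekren and X. Zhang. A PDE approach for regret bounds under partial monitoring. *JMLR*, 2023.
- L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- T. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 1967.
- M. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS*, 1992.
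- B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior*, 2010.
- N. Drenska and R. Kohn. Prediction with expert advice: a PDE perspective. *Journal of Nonlinear Science*, 2020.
- N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. *FOCS*, 2020.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- V. Kobzar and R. Kohn. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.
- J.-F. Mertens and S. Zamir. The normal distribution and repeated games. *International Journal of Game Theory*, 1976.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
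- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
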